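# A Short Proof of Strong Convergence of the Modified *CQ* Algorithm for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu (2010) proved that a damped version of Byrne's *CQ* algorithm, with step size $0<\gamma<2/\|A\|^2$, converges strongly to the minimum-norm solution of a consistent split feasibility problem in Hilbert spaces. We give a short, self-contained proof consisting of one recursive inequality and one weak compactness argument. It needs no bound on the iterates, no asymptotic regularity, no fixed point theory, and no monotone/nonmonotone case analysis. The damping parameters in $(0,1)$ are only required to tend to zero and to have a divergent sum. The same compactness argument gives the convergence of the Tikhonov approximating curve.

## 1. Introduction

Fix real Hilbert spaces $\mathscr H_1$ and $\mathscr H_2$, a bounded linear operator $A:\mathscr H_1\to\mathscr H_2$, and nonempty closed convex sets $C\subset\mathscr H_1$ and $Q\subset\mathscr H_2$. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with

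$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

We assume throughout that such a point exists. Byrne's *CQ* algorithm [2] iterates the mapping $P_CU$, where

$$U=I-\gamma A^*(I-P_Q)A,\qquad 0<\gamma<2/\|A\|^2. \tag{1.2}$$

In infinite dimensions the iterates may fail to converge in norm, even in the case of alternating projections [3]. Wang and Xu [4] therefore proposed the iteration

$$x_{n+1}=P_C\big[(1-\alpha_n)Ux_n\big],\qquad \alpha_n\in(0,1). \tag{1.3}$$

Their main result [4, Theorem 4.3] states that $(x_n)$ converges strongly to the solution $\tilde x$ of least norm, provided that $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and

$$\sum_n|\alpha_{n+1}-\alpha_n|<\infty\quad\text{or}\quad |\alpha_{n+1}-\alpha_n|/\alpha_n\to0. \tag{1.4}$$

Their proof uses averaged mappings to identify the fixed points of $P_CU$. It then bounds the iterates and shows that $x_{n+1}-x_n$, $x_n-P_CUx_n$, and $x_n-Ux_n$ all tend to zero. It ends with the demiclosedness principle, the variational inequality for $\tilde x$, and a second application of Xu's lemma on real sequences [5].

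Condition (1.4) is known to be superfluous. The points $(1-\alpha_n)Ux_n$ form a Halpern iteration [6] for the averaged mapping $UP_C$ (compare [7]), so the theorems of Chidume and Chidume [8] and Suzuki [9] apply; see also [10] for regularized methods for the SFP. This reduction only moves the work into those theorems. Direct proofs of such results usually bound the iterates and then deal with the possible nonmonotonicity of $\|x_n-\tilde x\|$, by Maingé's two-case argument [11] or by a related lemma on subsequences [12], [13, Lemma 3.1].

The shortest route known to us is a variant that circulates in the literature on Halpern-type methods, and whose first occurrence we have not identified. It places the residual, divided by $\alpha_n$, in the forcing term of the recursion. One bounds the iterates, shows that the upper limit of the forcing term is finite, and applies the variational inequality for $\tilde x$ along a subsequence attaining this upper limit.

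A different line of argument is due to Cominetti, Peypouquet, and Sorin [14], who control the forcing term of a continuous-time flow by norms along the Tikhonov curve. May [15] adapted it to a regularized gradient projection method with decreasing parameters. His proof first establishes convergence along that curve and the summability of $\|x_{n+1}-x_n\|^2$.

Our aim is a simpler proof of the theorem of Wang and Xu, without (1.4). We borrow three ideas: the division of the residual by $\alpha_n$, the comparison of norms in [14, 15], and the retention of the negative term in the convexity identity for the squared norm, as in Saejung's work on CAT(0) spaces [16]. Our contribution is to combine them so that the forcing term is governed by the single quantity

$$\|Ux_n\|^2+\frac{\kappa}{\alpha_n}\operatorname{dist}(Ax_n,Q)^2,\qquad \kappa=\gamma(2-\gamma\|A\|^2). \tag{1.5}$$

Any subsequence of $(x_n)$ along which (1.5) stays bounded is automatically bounded and asymptotically feasible. Hence the lower limit of (1.5) is at least $\|\tilde x\|^2$, by the very definition of $\tilde x$. No preliminary information about the iterates is needed, other than $x_n\in C$ for $n\ge1$.

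Section 2 lists the textbook facts that we use. Section 3 proves the lower bound just described and applies it to the approximating curve. Section 4 proves the main theorem, using from Section 3 only Definition 3.1 and Lemma 3.2.

## 2. Preliminaries

We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence. The following facts about real Hilbert spaces can be found in [17].

The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies

$$\langle z-P_Kz,\;P_Kz-c\rangle\ge0\qquad\text{for all } z \text{ and all } c\in K. \tag{2.1}$$

For all vectors $a,b$ and all $t\in[0,1]$,

$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2. \tag{2.2}$$

Every bounded sequence has a weakly convergent subsequence. Closed convex sets are weakly closed, bounded linear operators preserve weak convergence, and the norm is weakly lower semicontinuous.

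We denote the residual of $x\in\mathscr H_1$ by

$$Rx=Ax-P_QAx. \tag{2.3}$$

Thus $\|Rx\|=\operatorname{dist}(Ax,Q)$ and $U=I-\gamma A^*R$. Since $\|A\|^2$ is the spectral radius of $A^*A$, the range of $\gamma$ in (1.2) is the same as in [4]. If $A=0$, every $\gamma>0$ is allowed.

## 3. Penalized Norms and the Approximating Curve

The solution set $\mathcal F=C\cap A^{-1}(Q)$ is closed and convex, and it is nonempty by assumption.

**Definition 3.1.** The *minimum-norm solution* of SFP (1.1) is $\tilde x=P_{\mathcal F}(0)$.

The proofs below use only that $\tilde x\in\mathcal F$ and that $\|\tilde x\|\le\|w\|$ for all $w\in\mathcal F$. The next lemma is a form of the classical principle behind penalty methods.

**Lemma 3.2.** *Let $y_n\in C$ and $u_n\in\mathscr H_1$ satisfy $\|u_n-y_n\|\le L\|Ry_n\|$ for some constant $L$, and let $0<t_n\to\infty$. Then*

$$\liminf_{n\to\infty}\big(\|u_n\|^2+t_n\|Ry_n\|^2\big)\ge\|\tilde x\|^2. \tag{3.1}$$

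*Proof.* Call the lower limit $\ell$. We may assume that $\ell<\infty$ and pass to a subsequence along which it is attained. Then $(u_n)$ is bounded and $Ry_n\to0$. Along a further subsequence, $u_n\rightharpoonup w$ with $\|w\|^2\le\ell$. Since $u_n-y_n\to0$, we have

$$C\ni y_n\rightharpoonup w,\qquad Q\ni Ay_n-Ry_n\rightharpoonup Aw.$$

Both sets are weakly closed, so $w\in\mathcal F$ and $\|\tilde x\|^2\le\|w\|^2\le\ell$. □

As a first application we recover [4, Theorem 3.4], which will not be needed in Section 4. For $\alpha>0$, the function $f_\alpha(x)=\|Rx\|^2+\alpha\|x\|^2$ is continuous, strictly convex, and coercive. It therefore has a unique minimizer $z_\alpha$ over $C$, and $(z_\alpha)_{\alpha>0}$ is called the approximating curve.

**Theorem 3.3.** *If $\mathcal F\neq\emptyset$, then $z_\alpha\to\tilde x$ as $\alpha\to0$.*

*Proof.* By (2.2), the convexity of $\operatorname{dist}(A\,\cdot\,,Q)^2$, and $R\tilde x=0$,

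$$f_\alpha(z_\alpha)\le f_\alpha\Big(\frac{z_\alpha+\tilde x}{2}\Big)\le\frac12f_\alpha(z_\alpha)+\frac\alpha2\|\tilde x\|^2-\frac\alpha4\|z_\alpha-\tilde x\|^2.$$

Rearranging gives

$$\tfrac12\|z_\alpha-\tilde x\|^2\le\|\tilde x\|^2-\big(\|z_\alpha\|^2+\alpha^{-1}\|Rz_\alpha\|^2\big). \tag{3.2}$$

Along any sequence $\alpha_n\to0$, the upper limit of the right-hand side is at most zero, by Lemma 3.2 with $u_n=y_n=z_{\alpha_n}$ and $t_n=1/\alpha_n$. □

## 4. The Modified *CQ* Algorithm

We now turn to the iteration of Wang and Xu, with condition (1.4) omitted.

**Algorithm 4.1.** Choose any $x_0\in\mathscr H_1$, a step size $0<\gamma<2/\|A\|^2$, and numbers $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. For $n\ge0$, set

$$u_n=x_n-\gamma A^*Rx_n,\qquad x_{n+1}=P_C\big[(1-\alpha_n)u_n\big]. \tag{4.1}$$

**Theorem 4.2.** *If $\mathcal F\ne\emptyset$, then the sequence $(x_n)$ of Algorithm 4.1 converges strongly to the minimum-norm solution $\tilde x$.*

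*Proof.* Put $a_n=\|x_n-\tilde x\|^2$ and $\kappa=\gamma(2-\gamma\|A\|^2)>0$. Since $A\tilde x\in Q$, inequality (2.1) gives $\langle Rx_n,Ax_n-A\tilde x\rangle\ge\|Rx_n\|^2$. This yields the usual estimate for a *CQ* step:

$$\|u_n-\tilde x\|^2=a_n-2\gamma\langle Rx_n,Ax_n-A\tilde x\rangle+\gamma^2\|A^*Rx_n\|^2\le a_n-\kappa\|Rx_n\|^2. \tag{4.2}$$

As $P_C$ is nonexpansive and fixes $\tilde x$, it follows from (2.2) and (4.2) that

$$\begin{aligned}
a_{n+1}&\le\|(1-\alpha_n)(u_n-\tilde x)+\alpha_n(-\tilde x)\|^2\\
&=(1-\alpha_n)\|u_n-\tilde x\|^2+\alpha_n\|\tilde x\|^2-\alpha_n(1-\alpha_n)\|u_n\|^2\\
&\le(1-\alpha_n)a_n+\alpha_n\big[\|\tilde x\|^2-(1-\alpha_n)b_n\big],
\end{aligned} \tag{4.3}$$

where $b_n=\|u_n\|^2+(\kappa/\alpha_n)\|Rx_n\|^2$.

For $n\ge1$ we have $x_n\in C$ and $\|u_n-x_n\|\le\gamma\|A\|\,\|Rx_n\|$, so Lemma 3.2 gives $\liminf_n b_n\ge\|\tilde x\|^2$. Hence, given $\varepsilon>0$, the bracket in (4.3) is at most $\varepsilon$ for all $n$ from some $N$ on. For these $n$,

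$$a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)\le\dots\le(a_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k). \tag{4.4}$$

The product tends to zero because $\sum_k\alpha_k=\infty$. Thus $\limsup_n a_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to\tilde x$. □

*Remark 4.3.* The saving comes from the equality in (4.3). The usual computation, such as [4, (4.26)], expands the same square and replaces $(1-\alpha_n)^2$ by $1-\alpha_n$. This discards the term $\alpha_n(1-\alpha_n)\|u_n-\tilde x\|^2$ and leaves a forcing term that is affine in $u_n$. Such a term does not control $\|u_n\|$, which is why the iterates then have to be bounded separately. Keeping the discarded term completes the square to $\|u_n\|^2$. This supplies the compactness in Lemma 3.2 and also makes the variational inequality for $\tilde x$ unnecessary.

*Remark 4.4.* The proof never compares the parameters of different steps. It therefore also covers variable step sizes $\gamma_n\in[\gamma',\gamma'']\subset(0,2/\|A\|^2)$: take $\kappa=\gamma'(2-\gamma''\|A\|^2)$ in (4.2) and $L=\gamma''\|A\|$ in Lemma 3.2.

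*Remark 4.5.* As for Halpern's iteration [6], neither of the two remaining conditions on $(\alpha_n)$ can be dropped. Take $\mathscr H_1=\mathscr H_2=C=\mathbb R$, $A=I$, and $\gamma=1$. If $Q=\{1\}$, then $x_{n+1}=1-\alpha_n$, which tends to $\tilde x=1$ only if $\alpha_n\to0$. If $Q=\mathbb R$ and $x_0=1$, then $x_{n+1}=\prod_{k=0}^n(1-\alpha_k)$, which tends to $\tilde x=0$ only if $\sum_n\alpha_n=\infty$.
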